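\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{Lee--Yang theorems for delayed renewal-reward processes with phase-type or log-concave interarrival times: Applications to IBNR claims and infinite server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the distribution of a multivariate discounted renewal-reward process with random delays, which describes \emph{Incurred But Not Reported} (IBNR) claims and the content of infinite server queues. The delays are arbitrary with finite mean, and the main results hold both at finite times and in steady state. When the interarrival density lies between two constant multiples of a log-concave function, as every phase-type density does, we prove a Lee--Yang theorem for the generating functional of the arrivals. For bounded inputs this gives bounds on all cumulants in terms of the variance, and a Berry--Esseen bound, with constants independent of the delays, the discount rate and the time. Next, when the interarrival density is log-concave, we prove that the number of customers in the $GI/G/\infty$ queue is ultra log-concave. When the interarrival time is a sum of two or more independent exponential variables, this number is distributed exactly as a sum of independent Bernoulli variables. Finally, we give applications to IBNR prediction and to queues in tandem.
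\end{abstract}

\section{Introduction and notation}

In many systems an item arrives at a renewal epoch and remains outstanding for a random time. The item may be a customer in an infinite server queue, or an insurance claim that has not yet been reported. Capacities and reserves depend on the distribution of the outstanding total. For Poisson arrivals the number of outstanding items is Poisson, whatever the delay distribution. For renewal arrivals with exponential delays, Tak\'acs \cite{T} expressed its distribution as an alternating series.

For renewal arrivals with general delays, the available results mostly concern moments and integral equations for transforms, see \cite{LKT}, \cite{W} and \cite{LWX}. Gaussian limits are known in heavy traffic \cite{Bo}, \cite{PW} and for delays with infinite mean \cite{IJB}. Rabehasaina and Woo \cite{RW} treated the multivariate discounted model. They obtained limits and bounds for the joint moments and convergence in distribution, and they pointed out that the distribution itself is hard to reach because the transform cannot be inverted explicitly.

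We now describe the model. The interarrival times are independent copies of a variable $\tau>0$ with density $f$, distribution function $F$ and mean $1/\lambda$. The renewal density is denoted by $u$. The arrival epochs $(T_i)$ form either the \emph{ordinary} renewal process on $(0,\infty)$ or the \emph{stationary} one on $\R$. The $i$th batch carries inputs $X_{i,1},\dots,X_{i,k}$ and nonnegative delays $L_{i,1},\dots,L_{i,k}$. These marks are independent of the arrivals and are independent copies of a vector $(X_1,\dots,X_k,L_1,\dots,L_k)$, whose components may be dependent. We always assume $\E[L_j]<\infty$. For a discount rate $\delta\ge0$, the process of \cite{RW} is
\begin{equation}\label{Z}
\tilde Z_j(t)=\sum_i e^{\delta(t-T_i-L_{i,j})}X_{i,j}\one_{\{T_i\le t<T_i+L_{i,j}\}},\qquad j=1,\dots,k.
\end{equation}
The ordinary version gives its transient law and the stationary version gives its steady state. Unless stated otherwise, all results hold for both. If $k=1$, $X_1=1$ and $\delta=0$, then \eqref{Z} is the IBNR claim count, or equivalently the size of the $GI/G/\infty$ queue.

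Our objective is to describe the distribution of \eqref{Z} without any further assumption on the delays. We locate the zeros of the transform, in the manner of Lee and Yang \cite{LY}, and we prove inequalities between its coefficients. There are three results, for three nested classes of arrivals.
\begin{itemize}
\item If $f$ is comparable to a log-concave function and the inputs are bounded, every linear combination of the $\tilde Z_j(t)$ satisfies cumulant and Berry--Esseen bounds of the same form as a sum of independent bounded variables (Theorems \ref{LY} and \ref{cum}, Corollary \ref{BE}). The first two moments, studied in \cite{W} and \cite{RW}, then determine its distribution up to a controlled error.
\item If $f$ is log-concave, the $GI/G/\infty$ queue size is ultra log-concave (Theorem \ref{ULC}). In particular it is unimodal and smaller in convex order than a Poisson variable.
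\item If $\tau$ is a sum of at least two independent exponential variables, the $GI/G/\infty$ queue size is distributed as a sum of independent Bernoulli variables (Theorem \ref{PF}).
\end{itemize}

The closest earlier results concern counts without delays. Karlin and Proschan \cite{KP} studied the total positivity of convolution powers, and our likelihood ratio comparisons follow that tradition. Real zeros of the generating function of an Erlang renewal count follow from \cite{GLP}. Br\"and\'en and Saud Maia Leite \cite{BS} proved that chain polynomials of totally nonnegative unitriangular matrices have real zeros, which is a discrete analogue of Theorem \ref{PF}(ii) without delays. With exactly two exponential phases, the stationary arrival process is determinantal with a Hermitian kernel \cite{So}, so a Bernoulli representation in that case follows from \cite{HKPV}. The passage from a zero-free sector to a Berry--Esseen bound is due to Michelen and Sahasrabudhe \cite{MS}, and we use their reflection argument.

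\medskip
\noindent{\bf Notation.} The number of arrivals in an interval $I$ is $N(I)$, and $\kappa_n(S)$ is the $n$th cumulant of $S$. The total variation of a function $\theta$ over $\R$ is $V(\theta)$, so that the indicator of a bounded interval has variation $2$. For a finite sequence $\theta_1,\dots,\theta_J$ we put $V(\theta)=\sum_{j=0}^J|\theta_{j+1}-\theta_j|$, with $\theta_0=\theta_{J+1}=0$.

A function $p:\R\to[0,1]$ is \emph{unimodal with mode} $v_0$ if it is nondecreasing on $(-\infty,v_0]$ and nonincreasing on $(v_0,\infty)$. For an integrable $p$, we retain each arrival $T_i$ independently with probability $p(T_i)$, and we denote by $Q_p$ the number retained. The $GI/G/\infty$ queue size at time $t$, with service time distribution $W=1-\overline W$, is $Q_p$ for the unimodal function
\begin{equation}\label{p}
p(v)=\overline W(t-v)\one_{\{v\le t\}}.
\end{equation}

A variable $Q$ with values in $\{0,1,\dots\}$ is \emph{ultra log-concave} (ULC) if $a_n=n!\,\P(Q=n)$ is log-concave without internal zeros. Equivalently, $a_{n-1}a_{n'+1}\le a_na_{n'}$ for $1\le n\le n'$. This property is preserved by weak limits. Lastly, we introduce the following assumptions.
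\begin{itemize}
\item[\bf(H1)] There are $\Gamma\ge1$ and a log-concave function $f_0$ such that $f_0\le f\le\sqrt\Gamma\,f_0$ on $(0,\infty)$.
\item[\bf(H2)] The density $f$ is log-concave, that is, {\bf(H1)} holds with $\Gamma=1$.
\item[\bf(H3)] The variable $\tau$ is a nonnegative constant plus a nonempty, finite or infinite, sum of independent exponential variables with summable means.
\end{itemize}

\begin{remark}
Assumption {\bf(H3)} implies {\bf(H2)}, since convolutions and weak limits preserve log-concavity. Assumption {\bf(H2)} also covers uniform distributions, and gamma and Weibull distributions with shape at least $1$. A phase-type density is positive and continuous on $(0,\infty)$. It is asymptotic to a multiple of $x^a$ at $0$ and to a multiple of $x^be^{-\eta x}$ at infinity, with $a,b\ge0$, see \cite{OC}. It therefore satisfies {\bf(H1)}, with $f_0(x)$ a multiple of $\min(x,1)^a(1+x)^be^{-\eta x}$. Heavy tailed interarrival times and unbounded densities are not covered.
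\end{remark}

\noindent{\bf Structure of paper.} Section \ref{s2} introduces the generating functional and a finite model that approximates it. Sections \ref{s3}, \ref{s4} and \ref{s5} state the results under {\bf(H1)}, {\bf(H2)} and {\bf(H3)} respectively. Section \ref{s6} contains the applications. The proofs are collected in Section \ref{s7}.

\section{Generating functionals: Continuous and discrete time}\label{s2}

Under {\bf(H1)}, $f$ is bounded by a decreasing exponential. Hence $u$ is bounded by some constant $C_u\ge\lambda$, see also \cite[Lemma 1]{RW}. For a complex function $h$ such that $h-1$ is integrable, the factorial moment expansion of the generating functional \cite{DV} reads
\begin{equation}\label{series}
G[h]:=\E\Big[\prod_i h(T_i)\Big]=1+\sum_{n\ge1}\int_{v_1<\dots<v_n}u_0(v_1)\prod_{i=2}^n u(v_i-v_{i-1})\prod_{i=1}^n(h(v_i)-1)\,dv .
\end{equation}
Here $u_0=u\one_{(0,\infty)}$ in the ordinary version and $u_0=\lambda$ in the stationary version. It follows that
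\begin{equation}\label{cont}
|G[h]|\le e^{C_u\|h-1\|_1},\qquad |G[h]-G[h']|\le C_u\|h-h'\|_1\,e^{C_u(\|h-1\|_1+\|h'-1\|_1)}.
\end{equation}
We shall use the identity $\E[z^{Q_p}]=G[1-p+pz]$ repeatedly.

A \emph{finite model with constant} $\Gamma$ is a random subset of the sites $\{1,\dots,J\}$ such that the probability of $\{j_1<\dots<j_n\}$ is proportional to
\[
K(0,j_1)K(j_1,j_2)\cdots K(j_n,J+1).
\]
The empty set has weight $K(0,J+1)$. The numbers $K(i,j)$, $0\le i<j\le J+1$, are required to be positive and to satisfy
\begin{equation}\label{K}
K(i,j')K(i',j)\le\Gamma\,K(i,j)K(i',j'),\qquad i<i'<j<j'.
\end{equation}
Multiplying $K(\cdot,j)$ by a positive number does not affect \eqref{K}. Positive weights attached to the sites can therefore be absorbed into $K$.

\begin{lemma}\label{approx}
Suppose that {\bf(H1)} holds. Let $I_1,\dots,I_d$ be consecutive bounded intervals, starting at $0$ in the ordinary version. Then
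\begin{equation}\label{pgf}
(z_1,\dots,z_d)\longmapsto\E\big[z_1^{N(I_1)}\cdots z_d^{N(I_d)}\big]
\end{equation}
is a locally uniform limit on $\mathbb C^d$ of generating functions of the counts in $d$ consecutive blocks of sites, in finite models with constant $\Gamma$.
\end{lemma}
\begin{proof} See Section \ref{p-approx}. \end{proof}

\section{General results: Zero-free regions and cumulants}\label{s3}

The first result states that $G[h]$ cannot vanish if the argument of $h$ has small total variation. No smallness is required of $|h|-1$ or of the set on which $h$ differs from $1$.

\begin{theorem}[Lee--Yang property]\label{LY}
Suppose that {\bf(H1)} holds. Let $w:\R\to(0,\infty)$ be bounded with $w-1$ integrable, and let $\theta:\R\to\R$ be integrable. If $V(\theta)<2/(5\Gamma)$, then $G[we^{\ii\theta}]\ne0$.
\end{theorem}
\begin{proof} See Section \ref{p-LY}. \end{proof}

As a function of the arrival epoch, each term of \eqref{Z} has total variation at most $2|X_{i,j}|$, whatever the delay and the discount rate. This is why these parameters do not enter the constants below.

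\begin{theorem}[Cumulants: Arbitrary time delays]\label{cum}
Suppose that {\bf(H1)} holds. Let $s\in\R^k$ and $M>0$ satisfy $\sum_j|s_jX_j|\le M$ almost surely. Put $S=\sum_j s_j\tilde Z_j(t)$ and $\sigma^2=\Var S$. Then, for all $t\ge0$ and $\delta\ge0$,
\begin{equation}\label{cumb}
|\kappa_n(S)|\le 8\,n!\,(40\,\Gamma M)^{n-2}\sigma^2,\qquad n\ge3.
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{p-cum}. \end{proof}

\begin{cor}[Normal approximation]\label{BE}
In the setting of Theorem \ref{cum}, suppose that $\sigma>0$ and put $\varepsilon=\Gamma M/\sigma$. Let $\overline\Phi$ be the standard normal tail. There are absolute constants $C,c>0$ such that
\[
\sup_{x\in\R}\big|\P(S-\E S\ge x\sigma)-\overline\Phi(x)\big|\le C\varepsilon ,
\]
and, for all $x\ge0$ with $(1+x^3)\varepsilon\le c$,
\[
\Big|\frac{\P(S-\E S\ge x\sigma)}{\overline\Phi(x)}-1\Big|\le C(1+x^3)\varepsilon .
\]
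\end{cor}
\begin{proof}
Let a standardized variable satisfy $|\kappa_n|\le(n-2)!\,\Delta^{2-n}$ for $n\ge3$. By \cite[Theorems 2.1 and 2.4]{DJS}, its Kolmogorov distance to the normal law is $O(1/\Delta)$. Moreover, for $0\le x\le c\Delta$, its tail equals $\overline\Phi(x)e^{O(x^3/\Delta)}(1+O((1+x)/\Delta))$. All these constants are absolute. Since $8n(n-1)\le48^{n-2}$, inequality \eqref{cumb} allows $\Delta=1/(1920\,\varepsilon)$.
\end{proof}

These bounds involve the true variance, and no heavy traffic scaling is assumed. Under {\bf(H2)} the constants do not depend on the arrival process either, which may be arbitrarily close to deterministic. The order $1/\sigma$ cannot be improved when $S$ is integer valued.

\section{Queue size with log-concave interarrival times}\label{s4}

The sequence $n!\,\P(Q=n)$ is geometric for the $M/G/\infty$ queue, whatever the service time distribution. For log-concave interarrival densities this insensitivity survives as an inequality.

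\begin{theorem}[Ultra log-concavity: Arbitrary time delays]\label{ULC}
Suppose that {\bf(H2)} holds, and let $p$ be integrable and unimodal with mode $v_0$.
\begin{itemize}
\item[(i)] $Q_p$ is ULC. In particular, the transient and stationary $GI/G/\infty$ queue sizes are ULC for every service time distribution with finite mean.
\item[(ii)] Let $Q^-$ and $Q^+$ count the retained arrivals in $(-\infty,v_0]$ and $(v_0,\infty)$. Each is ULC conditionally on the other. Moreover, $q(a,b)=\P(Q^-=a,Q^+=b)$ satisfies
\begin{equation}\label{RR}
q(a,b)\,q(a',b')\le q(a,b')\,q(a',b),\qquad a<a',\ b<b'.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{p-ULC}. \end{proof}

Parts (i) and (ii) of the next corollary are standard consequences of ultra log-concavity. Part (iii) combines it with the Lee--Yang property and inverts the generating function, with a relative error bound that also applies in the tails.

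\begin{cor}\label{cons}
In the setting of Theorem \ref{ULC}, let $Q=Q_p$ have mean $\varrho$ and variance $\sigma^2>0$. Let $\Pi$ be Poisson with mean $\varrho$.
\begin{itemize}
\item[(i)] $\E[\varphi(Q)]\le\E[\varphi(\Pi)]$ for every convex function $\varphi$.
\item[(ii)] $\sup_A|\P(Q\in A)-\P(\Pi\in A)|\le(1-e^{-\varrho})(1-\sigma^2/\varrho)$.
\item[(iii)] Let $z>0$ be such that the tilted law $z^j\P(Q=j)/\E[z^Q]$, $j\ge0$, has an integer mean $n$, and let $\sigma_z^2$ be its variance. Then, with an absolute implied constant,
\[
\P(Q=n)=\frac{\E[z^Q]}{z^n\sqrt{2\pi}\,\sigma_z}\Big(1+O\big(\sigma_z^{-1/2}\big)\Big).
\]
\end{itemize}
\end{cor}
\begin{proof} See Section \ref{p-cons}. \end{proof}

\begin{remark}
Log-concavity cannot be replaced by an increasing failure rate. Let the failure rate be $1$ on $[0,1-\eta]$ and $\eta^{-2}$ afterwards. As $\eta\to0$, the ordinary count $N((0,1])$ converges in law to $\max(1,\Pi)$, with $\Pi$ Poisson of mean $1$. The limiting probabilities of $1,2,3$ are proportional to $2,\frac12,\frac16$, which are not even log-concave. Unimodality of $p$ cannot be dropped either. For stationary arrivals with $\tau$ close to $1$, and $p$ the indicator of $(0,\frac12]\cup(1,\frac32]$, the law of $Q_p$ is close to uniform on $\{0,2\}$.
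\end{remark}

\section{Queue size with sums of exponential interarrival times}\label{s5}

Under {\bf(H3)} the threshold in Theorem \ref{LY} can be raised to $2\pi$, and this determines the form of the distribution.

\begin{theorem}[Bernoulli representation: Arbitrary time delays]\label{PF}
Suppose that {\bf(H3)} holds.
\begin{itemize}
\item[(i)] The conclusion of Theorem \ref{LY} holds whenever $V(\theta)<2\pi$.
\item[(ii)] Suppose that $\tau$ is not exponential, and let $p$ be integrable and unimodal. Then there is a summable sequence $(\pi_r)$ in $[0,1]$ such that
\[
\E[z^{Q_p}]=\prod_r(1-\pi_r+\pi_rz),\qquad z\in\mathbb C.
\]
In particular, the transient and stationary $GI/G/\infty$ queue sizes are distributed as sums of independent Bernoulli variables, for every service time distribution with finite mean.
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{p-PF}. \end{proof}

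At any fixed time, the queue size is thus distributed as the number of active sources among independent on--off sources. The constant $2\pi$ is optimal for every nonexponential $\tau$ in {\bf(H3)}. Indeed, by (ii), the generating function of a nonconstant count $N(I)$ has a negative zero, and this corresponds to $\theta=\pi\one_I$.

\begin{example}[Erlang(2) arrivals, exponential delays]
Let the two phases have rate $\nu$, let the delays have rate $\mu$, and put $a=\nu/\mu$. In steady state, \eqref{series} gives
\[
\E[z^Q]=\sum_{n\ge0}\frac{a^{2n}(z-1)^n}{n!\;2a(2a+1)\cdots(2a+n-1)}.
\]
Hence $\pi_r=(2a/j_r)^2$, where the $j_r$ are the positive zeros of the Bessel function of order $2a-1$.
\end{example}

\begin{remark}
Theorem \ref{PF} does not extend to {\bf(H2)}. For $\tau$ uniform on $(0,1)$, the ordinary count $N((0,1])$ has generating function $(1+(z-1)e^z)/z$. It has infinitely many zeros, and the only real one is $0$.
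\end{remark}

\section{Applications}\label{s6}

\subsection{Prediction of the IBNR claim count}

Consider single claims arriving according to the ordinary process, with delay distribution $W$. Among the claims incurred in $(0,t]$, let $R$ be the number reported by time $t$ and let $U$ be the number still unreported. The insurer observes $R$ and must predict $U$. For Poisson arrivals the two are independent. Under {\bf(H3)}, an additional reported claim never raises the prediction, and it lowers it by at most one claim.

\begin{prop}\label{pred}
Suppose that {\bf(H3)} holds. If $\P(R=r)>0$, then given $R=r$, the count $U$ is distributed as a sum of independent Bernoulli variables and an independent, possibly zero, Poisson variable. If also $\P(R=r+1)>0$, there are variables $U_r$ and $U_{r+1}$ with these two conditional laws such that $U_r-U_{r+1}\in\{0,1\}$. In particular,
\[
-1\le\E[U\mid R=r+1]-\E[U\mid R=r]\le0 .
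\]
\end{prop}
\begin{proof} See Section \ref{p-pred}. \end{proof}

\subsection{Infinite server queues in tandem}

Consider the tandem system of \cite[Section 6.2]{RW} with single arrivals. The first service time is a constant $d$, and the second has an arbitrary distribution $W$ with finite mean. Put $p(v)=\overline W(t-d-v)$ for $v\le t-d$, $p(v)=1$ on $(t-d,t]$, and $p(v)=0$ for $v>t$. This function is unimodal with mode $t-d$, and the two queue sizes are $Q^1(t)=Q^+$ and $Q^2(t)=Q^-$.

Under {\bf(H2)}, Theorem \ref{ULC} shows that the total is ULC, and that each queue size is ULC both unconditionally and given the other. By \eqref{RR}, the conditional law of either queue size decreases in likelihood ratio order as the other increases. Under {\bf(H3)} with nonexponential $\tau$, each queue size and the total are distributed as sums of independent Bernoulli variables.

\section{Proofs}\label{s7}

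\subsection{Proof of Lemma \ref{approx}}\label{p-approx}

Suppose first that $f$ is positive and continuous on $[0,\infty)$. Let $(a,b]$ be the union of the intervals. Let $\nu$ be the unit mass at $a=0$ in the ordinary version, and $\lambda$ times Lebesgue measure on $(-\infty,a]$ in the stationary version. Define
\[
\mathcal K(v,y)=f(y-v),\qquad \mathcal K(-\infty,y)=\int f(y-v)\,\nu(dv),\qquad \mathcal K(v,\infty)=\int_b^\infty\mathcal K(v,y)\,dy,
\]
where $v=-\infty$ is allowed in the last formula. The probability density that the arrivals in $(a,b]$ are exactly $v_1<\dots<v_n$ is $\mathcal K(-\infty,v_1)\mathcal K(v_1,v_2)\cdots\mathcal K(v_n,\infty)$. Thus \eqref{pgf} is a series of $n$-fold integrals, whose $n$th term is at most $A^{n+1}/n!$ on a given compact subset of $\mathbb C^d$, for some $A$.

For $v<v'<y<y'$, log-concavity of $f_0$ gives
\[
f(y'-v)f(y-v')\le\Gamma f_0(y'-v)f_0(y-v')\le\Gamma f_0(y-v)f_0(y'-v')\le\Gamma f(y-v)f(y'-v').
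\]
This inequality may be integrated in $v$ and in $y'$. Hence $\mathcal K$ satisfies \eqref{K} on $\{-\infty\}\cup(a,b]\cup\{\infty\}$. Put $v_j=a+j(b-a)/J$ for $1\le j\le J$, with $v_0=-\infty$ and $v_{J+1}=\infty$. Let $K(i,j)$ be $\mathcal K(v_i,v_j)$, multiplied by $(b-a)/J$ when $j\le J$. The unnormalized generating function of this finite model is the series of Riemann sums of the above integrals. By dominated convergence it tends to \eqref{pgf} locally uniformly, and its normalizing constant tends to $1$.

In general, write $f=\omega f_0$ with $1\le\omega\le\sqrt\Gamma$. Take continuous functions $\omega_r$ with values in $[1,\sqrt\Gamma]$ that tend to $\omega$ almost everywhere. The functions $f_{0,r}(x)=\sup_{y>0}f_0(y)e^{-r|x-y|}$ are positive, continuous and log-concave. They tend to $f_0$ almost everywhere, and for large $r$ they have a common exponentially decreasing bound. After normalization, $\omega_rf_{0,r}$ is therefore a density of the kind already treated, with the same $\Gamma$. The corresponding series converge locally uniformly to \eqref{pgf} by dominated convergence. \qed

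\subsection{Proof of Theorem \ref{LY}}\label{p-LY}

\begin{lemma}\label{finLY}
In a finite model with constant $\Gamma$, let $w_j>0$ and $V(\theta)\le2/(5\Gamma)$. Then the product of $w_je^{\ii\theta_j}$ over the selected sites has nonzero expectation.
\end{lemma}

The proof represents the argument of each partial generating function exactly as an expectation for an auxiliary Markov chain. Two such arguments are then compared by a failure rate coupling, of the kind used in \cite{Li}.

\begin{proof}
Absorb the $w_j$ into $K$. Define recursively
\[
b_{J+1}=1,\qquad c_{i,j}=\sum_{l\ge j}K(i,l)b_l\quad(i<j),\qquad b_j=e^{\ii\theta_j}c_{j,j+1}\quad(1\le j\le J).
\]
We must show that $c_{0,1}\ne0$. By downward induction on $j$ we show that $c_{i,j}\ne0$, we construct real arguments $\alpha_{i,j}$ of $c_{i,j}$ starting from $\alpha_{i,J+1}=0$, and we prove
\begin{equation}\label{angle}
|\theta_j+\alpha_{j,j+1}-\alpha_{i,j+1}|\le\pi/4,\qquad i<j\le J.
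\end{equation}

\emph{Step 1: consequences of \eqref{angle}.} Suppose that \eqref{angle} holds at $j$ and at all larger indices. The two terms in $c_{i,j}=K(i,j)b_j+c_{i,j+1}$ are nonzero and make an angle $\varphi\le\pi/4$. Hence $|c_{i,j}|\ge|c_{i,j+1}|+K(i,j)|b_j|/\sqrt2$, and by iteration
\begin{equation}\label{mod}
\frac1{\sqrt2}\sum_{l\ge j}K(i,l)|b_l|\le|c_{i,j}|\le\sum_{l\ge j}K(i,l)|b_l| .
\end{equation}
In particular $c_{i,j}\ne0$. We choose its argument between those of the two terms:
\begin{equation}\label{rec}
\alpha_{i,j}=q_{i,j}(\theta_j+\alpha_{j,j+1})+(1-q_{i,j})\alpha_{i,j+1},\qquad 0<q_{i,j}<1.
\end{equation}
By the law of sines,
\[
\frac{\sin(q_{i,j}\varphi)}{\sin((1-q_{i,j})\varphi)}=o_{i,j}:=\frac{K(i,j)|b_j|}{|c_{i,j+1}|}.
\]
If $\varphi=0$, we define $q_{i,j}$ by $q_{i,j}/(1-q_{i,j})=o_{i,j}$. Since $\sqrt8/\pi\le(\sin x)/x\le1$ on $(0,\pi/4]$, the odds $q_{i,j}/(1-q_{i,j})$ are in all cases within a factor $\pi/\sqrt8$ of $o_{i,j}$.

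For $i<i'<j$, inequalities \eqref{K} and \eqref{mod} give $o_{i',j}\le\sqrt2\,\Gamma\,o_{i,j}$. Put $\Lambda=7\Gamma/4$, which exceeds $\sqrt2\,\pi^2\Gamma/8$. The odds of $q_{i',j}$ are then at most $\Lambda$ times those of $q_{i,j}$. As $\Lambda\ge1$, it follows that
\begin{equation}\label{haz}
q_{i',j}\le\Lambda\,q_{i,j},\qquad i<i'<j.
\end{equation}

\emph{Step 2: proof of \eqref{angle} at $j$, assuming it at all larger indices.} Consider a chain that visits the sites $l=j+1,\dots,J$ in order. Its state is the last site selected, and in state $i$ it selects $l$ with probability $q_{i,l}$. By \eqref{rec}, $\alpha_{i,j+1}$ is the expected sum of $\theta_l$ over the selected sites when the initial state is $i$.

Run two copies with common uniform variables, the first from state $j$ and the second from state $i<j$. We count $j$ as selected by the first copy. Once both select the same site, they merge and agree forever. Let $D_l$ be the number of sites of $[j,l]$ selected by the first copy minus the number selected by the second. Summation by parts gives
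\begin{equation}\label{parts}
\theta_j+\alpha_{j,j+1}-\alpha_{i,j+1}=\sum_{l=j}^J(\theta_l-\theta_{l+1})\,\E[D_l].
\end{equation}
Before merging, let $\chi_l=1$ if the first copy has the larger state after site $l$, and $\chi_l=0$ otherwise. From the merger on, keep $\chi$ at its previous value. Initially $D_j=\chi_j=1$. A selection made only by the copy with the smaller state leaves $D-\chi$ unchanged. A selection made only by the copy with the larger state, which we call a repeat, changes $D-\chi$ by $\pm1$. Thus $|D_l|$ is at most one plus the number of repeats.

When the states are $i_1<i_2$, a merger at $l$ has probability $\min(q_{i_1,l},q_{i_2,l})$ and a repeat has probability $(q_{i_2,l}-q_{i_1,l})^+$. By \eqref{haz}, the second is at most $\Lambda-1$ times the first. There is at most one merger, so the expected number of repeats is at most $\Lambda-1$. Hence $\E|D_l|\le\Lambda$, and \eqref{parts} is bounded in absolute value by $\Lambda V(\theta)\le0.7<\pi/4$.
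\end{proof}

We now prove the theorem. An integrable function of bounded variation tends to $0$ at $\pm\infty$. The step functions $\theta_n(v)=\theta(\lceil nv\rceil/n)\one_{(-n,n]}(v)$ therefore satisfy $V(\theta_n)\le V(\theta)$, and they tend to $\theta$ in $L^1$. Approximate $w$ in $L^1$ by positive step functions equal to $1$ outside a bounded interval. By \eqref{cont} and Lemma \ref{approx}, the entire function $\zeta\mapsto G[we^{\zeta\theta}]$ is a locally uniform limit of the corresponding functions of finite models. By Lemma \ref{finLY}, these have no zero in the strip $|\mathrm{Im}\,\zeta|\,V(\theta)<2/(5\Gamma)$. Since $G[w]>0$, Hurwitz's theorem shows that the limit has no zero there. The strip contains $\zeta=\ii$. \qed

\subsection{Proof of Theorem \ref{cum}}\label{p-cum}

The next lemma combines the reflection argument of \cite{MS} with Rogosinski's coefficient inequality \cite{Ro}.

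\begin{lemma}\label{strip}
Let $S$ take finitely many real values, and suppose that $\E[e^{\zeta S}]\ne0$ for $|\mathrm{Im}\,\zeta|\le2/B$. Then $|\kappa_n(S)|\le n!\,B^{n-2}\Var S$ for $n\ge2$.
\end{lemma}
\begin{proof}
Let $\psi(\zeta)=\log\E[e^{\zeta S}]$ and $0<y_0\le1/B$. On the strip $0\le y\le y_0$, consider the harmonic function
\[
\mathrm{Re}\,\psi(x+\ii y)-\mathrm{Re}\,\psi(x+\ii(2y_0-y)).
\]
It is nonnegative for $y=0$ and vanishes for $y=y_0$. It tends uniformly to $0$ as $|x|\to\infty$, because one value of $S$ then dominates. By the maximum principle it is nonnegative. Its $y$-derivative at $y_0$, which equals $-2\,\mathrm{Im}\,\psi'(x+\ii y_0)$, is thus nonpositive. Consequently
\[
g(\omega):=\mathrm{Im}\,\psi'(e^{\ii\omega}/B)=\sum_{n\ge1}\frac{\kappa_{n+1}}{n!\,B^n}\sin n\omega\ge0,\qquad0\le\omega\le\pi .
\]
Integrating $g(\omega)\sin n\omega$ and using $|\sin n\omega|\le n\sin\omega$ gives $|\kappa_{n+1}|/(n!\,B^n)\le n\kappa_2/B$.
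\end{proof}

Let $\theta$ be integrable and of bounded variation. Put $S_\theta=\sum_i\theta(T_i)$, and let $B>0$ satisfy $B\ge5\Gamma V(\theta)$. Lemmas \ref{finLY} and \ref{strip} give $|\kappa_n(S_\theta)|\le n!\,B^{n-2}\Var S_\theta$ in the approximating finite models. Cumulants converge along the approximation, so the same holds for the renewal process. Summing the cumulant series, we obtain for real $y$ with $|y|B<1$
\begin{equation}\label{quad}
\Big|\log\E\big[e^{y(S_\theta-\E S_\theta)}\big]-\frac{y^2}2\Var S_\theta\Big|\le\frac{|y|B}{1-|y|B}\,y^2\Var S_\theta .
\end{equation}
In particular, the logarithm is at most $2y^2\Var S_\theta$ when $|y|B\le1/2$. Suppose now that $\theta\ge0$, and take $y=-1/(5B)$. The logarithm is then at most $|y|\,\E S_\theta$ and at least $y^2\Var S_\theta/4$. Hence $\Var S_\theta\le20B\,\E S_\theta$, and so
\begin{equation}\label{lin}
\log\E[e^{yS_\theta}]\le y(1+40By)\,\E S_\theta\le3y\,\E S_\theta,\qquad \theta\ge0,\quad 0\le yB\le1/20 .
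\end{equation}

We turn to $S$, and by scaling we assume $M=1$. Then $S=\sum_iY_i(T_i)$, where the $Y_i$ are independent copies of
\[
Y(v)=\sum_js_jX_j\,e^{\delta(t-v-L_j)}\one_{\{t-L_j<v\le t\}}.
\]
We have $|Y|\le1$, $V(Y)\le2$ and $\E\|Y\|_1<\infty$. The functions $\mu(v)=\E Y(v)$ and $\phi(v)=\Var Y(v)$ are therefore integrable, with $V(\mu)\le2$ and $V(\phi)\le8$. Conditioning on the arrivals gives $\sigma^2=\Var S_\mu+\E S_\phi$.

Put $r=1/(40\Gamma)$, and let $x$ be real with $|x|\le r$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\E[e^{x(Y(v)-\mu(v))}]\le e^{x^2\phi(v)}$. Conditioning on the arrivals and applying the Cauchy--Schwarz inequality yields
\begin{align}
\log\E\big[e^{x(S-\E S)}\big]&\le\tfrac12\log\E\big[e^{2x(S_\mu-\E S_\mu)}\big]+\tfrac12\log\E\big[e^{2x^2S_\phi}\big]\nonumber\\
&\le4x^2\Var S_\mu+3x^2\,\E S_\phi\le4x^2\sigma^2.\label{real}
\end{align}
Here we used \eqref{quad} with $B=10\Gamma$ and \eqref{lin} with $B=40\Gamma$.

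For complex $\zeta$ with $|\zeta|\le r$, we have $\E[e^{\zeta S}]=G[h]$ with $h(v)=\E[e^{\zeta Y(v)}]$. This function satisfies $|h-1|\le e^r-1<0.03$ and $V(h)\le2re^r$. Hence $V(\arg h)\le3r<2/(5\Gamma)$. By Theorem \ref{LY}, $\psi(\zeta)=\log\E[e^{\zeta(S-\E S)}]$ is analytic for $|\zeta|\le r$. It vanishes at $0$, and by \eqref{real} it satisfies $\mathrm{Re}\,\psi(\zeta)\le\psi(\mathrm{Re}\,\zeta)\le4r^2\sigma^2$. Carath\'eodory's inequality for Taylor coefficients now gives $|\kappa_n(S)|\,r^n/n!\le8r^2\sigma^2$ for $n\ge2$, which proves \eqref{cumb}. \qed

\subsection{Proof of Theorem \ref{ULC}}\label{p-ULC}

All the assertions are preserved by weak limits. By \eqref{cont}, we may take $p$ to be a unimodal step function with values in $(0,1)$ on a bounded interval and zero elsewhere. By Lemma \ref{approx}, it then suffices to treat a finite model with $\Gamma=1$. Write $1-p_j+p_jz=(1-p_j)(1+g_jz)$ and absorb $1-p_j$ into $K$. If $1,\dots,m$ are the sites to the left of the mode, then all $g_j$ are positive and
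\[
g_1\le\dots\le g_m,\qquad g_{m+1}\ge\dots\ge g_J .
\]
Condition \eqref{K} says that, for $i<i'$, the ratio $K(i,j)/K(i',j)$ is nonincreasing in $j>i'$.

\medskip
\noindent{\bf Step 1: one side of the mode.} Let $a$ be a polynomial whose coefficients are positive up to its degree. Put $a[n]=a^{(n)}(0)$, $a[-1]=0$ and $r_n(a)=a[n+1]/a[n]$, with $0/0=0$. We call $\rho$ \emph{$n$-admissible} for $a$ if
\[
\nabla_n(a,\rho):=a[n+1]-\rho\,a[n]\ge0,\qquad\Delta_n(a,\rho):=a[n+2]-2\rho\,a[n+1]+\rho^2a[n]\le0.
\]
For fixed $\rho$, admissibility is preserved by positive linear combinations. Define
\[
b_{J+1}=1,\qquad a_i=\sum_{j>i}K(i,j)b_j\quad(m\le i\le J),\qquad b_i=(1+g_iz)a_i\quad(m<i\le J).
\]
Let $\mathcal C_i$ be the set of sums $\sum_{j>i}\omega_jb_j$ with $\omega_j>0$ and $\omega_j/K(i,j)$ nonincreasing in $j$. It contains $a_i$, and its elements have degree $J-i$. By \eqref{K}, each element of $\mathcal C_{i-1}$ is a positive multiple of $b_i$ plus an element of $\mathcal C_i$.

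The ratio $r_n(\sum\omega_jb_j)$ is the average of the $r_n(b_j)$ with weights $\omega_jb_j[n]$, and it is zero if all these weights vanish. Chebyshev's association inequality therefore gives
\begin{equation}\label{cheb}
r_n\Big(\sum_j\omega_jb_j\Big)\ge r_n\Big(\sum_j\omega'_jb_j\Big)\quad\text{if $r_n(b_j)$ and $\omega_j/\omega'_j$ are nonincreasing in $j$.}
\end{equation}

\begin{lemma}\label{side}
For $m\le i\le J$ and all $n\ge0$:
\begin{itemize}
\item[(a)] $r_n(b_j)$ is nonincreasing in $j\in\{i+1,\dots,J+1\}$;
\item[(b)] $r_n(a_i)$ is $n$-admissible for every element of $\mathcal C_i$;
\item[(c)] if $i>m$, then $r_n(a_i)$ is $n$-admissible for $b_i$, and $r_n(a_{i-1})\ge r_n(a_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i=J$, assertions (a) and (b) are trivial. Let $i>m$. Assume (a) and (b) at $i$, and all three assertions at larger indices. We prove (c) at $i$, and then (a) and (b) at $i-1$.

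Write $a=a_i$ and $\rho=r_n(a)$. By (b), $\Delta_n(a,\rho)=a[n+1](r_{n+1}(a)-r_n(a))\le0$ for all $n$. Hence $r_n(a)$ is nonincreasing in $n$, and $\rho\,a[n-1]\le a[n]$. From $b_i[n]=a[n]+ng_ia[n-1]$ we get
\begin{align*}
\nabla_n(b_i,\rho)&=g_i\big((n+1)a[n]-n\rho\,a[n-1]\big)\ge0,\\
\Delta_n(b_i,\rho)&=\Delta_n(a,\rho)+g_in\rho\big(\rho\,a[n-1]-a[n]\big)\le0.
\end{align*}
Thus $\rho$ is $n$-admissible for $b_i$, and therefore for every element of $\mathcal C_{i-1}$. Applying this to $a_{i-1}$ gives $r_n(a_{i-1})\ge\rho$, where both sides vanish if $a_{i-1}[n]=0$. This proves (c).

For (a) we need $r_n(b_i)\ge r_n(b_{i+1})$, which is trivial if $i=J$. Otherwise, let $x_n$ and $y_n$ be the ordinary coefficients of $a_i$ and $a_{i+1}$, and write $g=g_i\ge g'=g_{i+1}$. We have just seen that $x_n^2\ge x_{n+1}x_{n-1}$. By (c) at $i+1$, we also have $d_{n',n}:=x_{n'}y_n-x_ny_{n'}\ge0$ for $n'>n$. Now
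\begin{align*}
(x_{n+1}+gx_n)(x_n+g'x_{n-1})-(x_{n+1}+g'x_n)(x_n+gx_{n-1})&=(g-g')(x_n^2-x_{n+1}x_{n-1}),\\
(x_{n+1}+g'x_n)(y_n+g'y_{n-1})-(y_{n+1}+g'y_n)(x_n+g'x_{n-1})&=d_{n+1,n}+g'd_{n+1,n-1}+g'^2d_{n,n-1}.
\end{align*}
Both expressions are nonnegative, so $r_n(b_i)\ge r_n((1+g'z)a_i)\ge r_n(b_{i+1})$.

Finally let $c\in\mathcal C_{i-1}$. By (c) and \eqref{cheb}, $\rho\le r_n(a_{i-1})\le r_n(c)$. The function $\Delta_n(c,\cdot)$ is nonincreasing on $[0,r_n(c)]$ and nonpositive at $\rho$. It is therefore nonpositive at $r_n(a_{i-1})$, which proves (b) at $i-1$.
\end{proof}

For $m=0$, the generating polynomial is proportional to $a_0$, and (b) already shows that the count is ULC. Since \eqref{K} is invariant under reversing the order of the sites, this settles the queue size \eqref{p}. The next two steps treat a general unimodal $p$.

\medskip
\noindent{\bf Step 2: joining the two sides.} Define the mirror polynomials
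\[
b'_0=1,\qquad a'_j=\sum_{i<j}K(i,j)b'_i\quad(1\le j\le m+1),\qquad b'_j=(1+g_jz)a'_j\quad(1\le j\le m),
\]
and the mirror sets $\mathcal C'_j$. The mirror image of Lemma \ref{side} holds for them. For $0\le l\le m<e\le J+1$, put
\[
P_{l,e}(x,y)=\sum_{i\le l}\sum_{j\ge e}b'_i(x)K(i,j)b_j(y).
\]
Splitting at the last selected site on the left and the first on the right shows that $P=P_{m,m+1}$ is proportional to $\E[x^{Q^-}y^{Q^+}]$.

Fix $n'\le m$ and $n\le J-m$. Let $A=\partial_x^{n'}\partial_y^nP$, so that $A(0,0)>0$, and let $H$ be the Hessian of $\log A$ at the origin. We claim that
\begin{equation}\label{H}
H_{12}\le0\quad\text{and}\quad H\text{ is negative semidefinite.}
\end{equation}
Write $P=\sum_{i\le m}b'_i(x)c_i(y)$ with $c_i=\sum_{j>m}K(i,j)b_j$. Then $H_{12}$ is the covariance of $r_{n'}(b'_i)$ and $r_n(c_i)$ under weights proportional to $b'_i[n']\,c_i[n]$. The first sequence is nondecreasing in $i$ by the mirror image of (a). The second is nonincreasing by \eqref{K} and \eqref{cheb}. Hence $H_{12}\le0$.

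Next fix $s>0$, and for a polynomial $R$ put
\[
\Psi(R,\xi)=\big[(\partial_x-s\partial_y-\xi)^2\partial_x^{n'}\partial_y^nR\big](0,0).
\]
This is linear in $R$, and it is convex in $\xi$ when $R$ has nonnegative coefficients. If $\rho'$ is $n'$-admissible for $c'$ and $\rho$ is $n$-admissible for $c$, then
\begin{equation}\label{prod}
\Psi\big(c'(x)c(y),\rho'-s\rho\big)=\Delta_{n'}(c',\rho')\,c[n]-2s\,\nabla_{n'}(c',\rho')\nabla_n(c,\rho)+s^2c'[n']\,\Delta_n(c,\rho)\le0 .
\end{equation}
Let $\rho'_l=r_{n'}(a'_{l+1})$ and $\rho_e=r_n(a_{e-1})$. By (c), $\rho'_l$ is nondecreasing in $l$ and $\rho_e$ is nonincreasing in $e$. We prove by induction on $l+(J+1-e)$ that
\begin{equation}\label{ind}
\Psi(P_{l,e},\rho'_l-s\rho_e)\le0 .
\end{equation}
If $l=0$, then $\rho'_0=0$ is admissible for the constant $1$, and $P_{0,e}\in\mathcal C_{e-1}$ as a polynomial in $y$. So \eqref{ind} follows from (b) and \eqref{prod}. The case $e=J+1$ is symmetric.

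Otherwise, $P_{l,e}=P_{l,e+1}+c'(x)b_e(y)$ with $c'=\sum_{i\le l}K(i,e)b'_i\in\mathcal C'_{l+1}$. Here $\rho'_l$ is admissible for $c'$ by (b), and $\rho_{e+1}$ is admissible for $b_e$ by (c). The induction hypothesis and \eqref{prod} give $\Psi(P_{l,e},\rho'_l-s\rho_{e+1})\le0$. Removing the index $l$ instead of $e$ gives in the same way $\Psi(P_{l,e},\rho'_{l-1}-s\rho_e)\le0$. Since
\[
\rho'_{l-1}-s\rho_e\le\rho'_l-s\rho_e\le\rho'_l-s\rho_{e+1},
\]
convexity in $\xi$ yields \eqref{ind}.

The minimum of $\Psi(P,\xi)$ over $\xi$ equals $A(0,0)(H_{11}-2sH_{12}+s^2H_{22})$. By \eqref{ind} it is nonpositive for every $s>0$. In particular $H_{11}\le0$ and $H_{22}\le0$. Together with $H_{12}\le0$, this shows that the quadratic form of $H$ is nonpositive in all directions, and \eqref{H} is proved.

The support of $(Q^-,Q^+)$ is the full rectangle $n'\le m$, $n\le J-m$. The inequalities $H_{11}\le0$ and $H_{22}\le0$ say that the conditional laws are ULC. The inequality $H_{12}\le0$ is \eqref{RR} for adjacent values, and multiplying these inequalities gives \eqref{RR} in general. This proves (ii).

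\medskip
\noindent{\bf Step 3: the sum.} We use three facts from Br\"and\'en and Huh \cite[Definition 2.6, Theorem 2.10, Example 2.26]{BH}. First, a homogeneous polynomial of degree $D$ with nonnegative coefficients is Lorentzian if its support is M-convex and the Hessian of each derivative of order $D-2$ has at most one positive eigenvalue. Second, identifying variables preserves this property. Third, $\sum_jc_jz^jw^{D-j}$ is Lorentzian exactly when $c_j/\binom Dj$ is nonnegative and log-concave without internal zeros.

Take $D=J+2$ and
\[
\hat P(x,y,w)=\sum_{n',n}q(n',n)\,x^{n'}y^n\,\frac{w^{D-n'-n}}{(D-n'-n)!}.
\]
Its support consists of the integer points of a box with coordinate sum $D$, so it is M-convex. The Hessian of $\partial_x^{n'}\partial_y^n\partial_w^{D-2-n'-n}\hat P$ is zero if $(n',n)$ lies outside the rectangle. Otherwise its $ww$ entry is positive, and the Schur complement of this entry is a positive multiple of $H$. By \eqref{H}, $\hat P$ is Lorentzian. So is $\hat P(z,z,w)$, for which $c_j/\binom Dj=j!\,\P(Q_p=j)/D!$. This proves (i). \qed

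\subsection{Proof of Corollary \ref{cons}}\label{p-cons}

(i) The ratio $\P(Q=n)/\P(\Pi=n)$ is log-concave, so the set where it is at least $1$ is an interval. Since the means are equal, this implies the convex order, see \cite{Wh}.

(ii) Let $\P(Q^*=n)=(n+1)\P(Q=n+1)/\varrho$. By ultra log-concavity, $Q^*$ is smaller than $Q$ in likelihood ratio order, so we may couple them with $Q^*\le Q$. The solution $g$ of the Stein--Chen equation $\varrho g(n+1)-ng(n)=\one_A(n)-\P(\Pi\in A)$ has increments bounded by $(1-e^{-\varrho})/\varrho$, see \cite[Lemma 1.1.1]{BHJ}. Hence
\[
|\P(Q\in A)-\P(\Pi\in A)|=\varrho\,\big|\E[g(Q+1)-g(Q^*+1)]\big|\le(1-e^{-\varrho})\,\E[Q-Q^*],
\]
and $\E[Q-Q^*]=1-\sigma^2/\varrho$.

(iii) For $|y|<\pi$, the argument of $1-p+pe^{x+\ii y}$ is a monotone function of $p\in[0,1]$, running from $0$ to $y$. For a unimodal function $p$ it therefore has total variation at most $2|y|$. In the finite models, Lemmas \ref{finLY} and \ref{strip} thus apply to every tilted law of the count, with $B=10$. In the limit, the tilted law $(q_j)$ of $Q$ satisfies $|\kappa_j|\le j!\,10^{j-2}\sigma_z^2$ for $j\ge3$. As in Corollary \ref{BE}, its Kolmogorov distance to the normal law with the same mean and variance is $O(1/\sigma_z)$.

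We must show that $\sqrt{2\pi}\,\sigma_zq_n=1+O(\sigma_z^{-1/2})$. This is trivial for bounded $\sigma_z$, so let $\sigma_z$ be large and put $l=\lceil\sqrt{\sigma_z}\rceil$. Every block of $l$ consecutive integers in $[n-l,n+2l]$ has mass
\[
\frac l{\sqrt{2\pi}\,\sigma_z}\big(1+O(\sigma_z^{-1/2})\big).
\]
By unimodality, $q_n$ is at least the smaller of the averages of $q$ over the two blocks adjacent to $n$. This gives the lower bound. Log-concavity gives $q_nq_{n+i+j}\le q_{n+i}q_{n+j}$, and summing over $0\le i,j<l$ gives the upper bound. \qed

\subsection{Proof of Theorem \ref{PF}}\label{p-PF}

\begin{lemma}\label{poly}
Under {\bf(H3)}, the function \eqref{pgf} is a locally uniform limit of polynomials with nonnegative coefficients that do not vanish at $(w_1e^{\ii\theta_1},\dots,w_de^{\ii\theta_d})$ whenever all $w_l>0$ and $V(\theta)<2\pi$.
\end{lemma}
\begin{proof}
Suppose first that $\tau$ consists of $\ell\ge2$ exponential phases with rates $\nu_1,\dots,\nu_\ell$. The current phase is a cyclic Markov chain. Hence \eqref{pgf} equals
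\[
\alpha\,e^{|I_1|\mathcal A(z_1)}\cdots e^{|I_d|\mathcal A(z_d)}\one ,
\]
where $\alpha$ is the law of the initial phase and $(\mathcal A(z)x)_r=\nu_r(x_{r+1}-x_r)$, with the convention $x_{\ell+1}=zx_1$. Split $\mathcal A(z)$ into its rows and apply the Lie product formula. Each matrix exponential is then a locally uniform limit of products of elementary steps. Such a step replaces one coordinate $x_r$ by $(1-\epsilon)x_r+\epsilon x_{r+1}$, with $0<\epsilon<1$. We show that the resulting polynomials have the required property.

Apply the steps from right to left, starting with $x=\one$ and $z=1$. We keep track of real arguments $\gamma_r$ of $x_{r+1}/x_r$, $1\le r\le\ell$, which are initially zero. If $|\gamma_r|<\pi$, an elementary step at $r$ produces a nonzero coordinate. It replaces $(\gamma_{r-1},\gamma_r)$ by $(\gamma_{r-1}+c\gamma_r,(1-c)\gamma_r)$ for some $c\in[0,1]$, with indices modulo $\ell$. This increases neither $\sum_r\gamma_r^+$ nor $\sum_r\gamma_r^-$. Changing $z$ from $z_{l+1}$ to $z_l$, where $z_{d+1}=1$, adds $\theta_l-\theta_{l+1}$ to $\gamma_\ell$.

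The positive and negative variations of $\theta$ both equal $V(\theta)/2$. Hence both sums remain at most $V(\theta)/2<\pi$ throughout, and no coordinate ever vanishes. At the end, the arguments of any two coordinates differ by a sum of consecutive $\gamma_r$, hence by less than $\pi$. The coordinates thus lie in an open half-plane bounded by a line through $0$, and $\alpha x\ne0$.

A general $\tau$ in {\bf(H3)} is a limit in law, with convergence of the means, of variables $\tau^{(n)}$ of the above kind. To see this, truncate the series, replace the constant by an Erlang variable with many phases, and add a phase of vanishing mean if needed. The counts converge jointly in law, because the limiting arrival epochs have densities. For $z>1$ and $a>0$, the approximating processes satisfy
\[
\E[z^{N(I)}]\le1+e^{a|I|}\sum_{j\ge1}z^j\big(\E[e^{-a\tau^{(n)}}]\big)^{j-1}.
\]
If $a$ is chosen with $z\,\E[e^{-a\tau}]<1$, this is bounded for large $n$. The generating functions therefore converge locally uniformly.
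\end{proof}

Part (i) follows from Lemma \ref{poly} by the approximation and Hurwitz argument at the end of Section \ref{p-LY}.

For (ii), let $g(z)=\E[z^{Q_p}]$ and $\varrho=g'(1)$. If $\mathrm{Im}\,z>0$, the argument of $1-p+pz$ has total variation at most $2\arg z<2\pi$. By (i) and conjugation, all zeros of $g$ are real, hence nonpositive. Write them as $1-1/\pi_r$ with $\pi_r\in(0,1]$. By \eqref{cont}, $g$ has exponential type, so Hadamard's theorem gives
\[
g(1+x)=e^{\varrho x}\prod_r(1+\pi_rx)e^{-\pi_rx}.
\]
For $x>0$, the logarithmic derivative $\varrho-\sum_r\pi_r^2x/(1+\pi_rx)$ is nonnegative. Letting $x\to\infty$ gives $\varrho_0:=\varrho-\sum_r\pi_r\ge0$. Therefore
\begin{equation}\label{had}
g(1+x)=e^{\varrho_0x}\prod_r(1+\pi_rx).
\end{equation}

It remains to prove that $\varrho_0=0$. Since $\tau$ is not exponential, it is the sum of an exponential variable of some rate $\nu$ and an independent variable $\tau'>0$. Thus $u(v)\le f(v)+C_uF(v)\le\nu\,\P(\tau'\le v)+C_uF(v)$, which tends to $0$ as $v\downarrow0$. Given $0<\epsilon<C_u$, choose $\eta>0$ such that $u\le\epsilon$ on $(0,\eta]$. Choose also a bounded interval $I$ outside which $p$ has integral at most $\epsilon$. In \eqref{series}, at most $1+|I|/\eta$ of the points $v_i\in I$ have $i=1$ or $v_i-v_{i-1}>\eta$. Every other point of $I$ carries a factor $u(v_i-v_{i-1})\le\epsilon$. It follows that
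\[
e^{\varrho_0x}\le g(1+x)\le(C_u/\epsilon)^{1+|I|/\eta}\exp\{\epsilon x(\|p\|_1+C_u)\},\qquad x>0.
\]
Letting $x\to\infty$ and then $\epsilon\to0$ gives $\varrho_0=0$. \qed

\subsection{Proof of Proposition \ref{pred}}\label{p-pred}

We have $\E[x^Uy^R]=G[h]$, where $h(v)=x\overline W(t-v)+yW(t-v)$ on $(0,t]$ and $h=1$ elsewhere. If $x$ and $y$ have positive imaginary parts, then $\arg h$ is monotone on $(0,t]$ and lies between $\arg x$ and $\arg y$. Hence $V(\arg h)<2\pi$. Approximate $W$ by monotone step functions and apply Lemma \ref{poly}. This shows that $\E[x^Uy^R]$ is a locally uniform limit of polynomials $P(x,y)=\sum_rP_r(x)y^r$ with nonnegative coefficients that are \emph{stable}, meaning that they have no zero with $\mathrm{Im}\,x>0$ and $\mathrm{Im}\,y>0$.

Differentiating a stable polynomial, or giving one variable a real value, produces a stable polynomial or zero \cite[Lemma 2.4]{Wa}. Thus each nonzero $P_r$ has only real zeros. By Hurwitz's theorem the same holds for $\E[x^U\mid R=r]$. This function has exponential type, so it has the form \eqref{had}. This proves the first assertion.

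Suppose now that $P_r$ and $P_{r+1}$ are nonzero. For $\mathrm{Im}\,x>0$, the polynomial $y\mapsto\partial_y^rP(x,y)$ has no zero in the upper half-plane. Its logarithmic derivative therefore has nonpositive imaginary part there. Letting $y\to0$ gives $\mathrm{Im}\,(P_{r+1}(x)/P_r(x))\le0$. A real rational function with this property has the form
\[
\frac{P_{r+1}(x)}{P_r(x)}=c-c'x+\sum_i\frac{c_i}{x+x_i},\qquad c',c_i\ge0,
\]
where the $-x_i\le0$ are zeros of $P_r$. Positivity for large $x$ forces $c'=0$ and $c\ge0$. Hence $P_{r+1}$ is a nonnegative combination of $P_r$ and the polynomials $P_r(x)/(x+x_i)$.

After normalization, $P_r$ is the generating function of a Bernoulli sum, and $P_r(x)/(x+x_i)$ is that of the same sum with one term removed. This gives the required coupling for the approximating laws. These couplings are tight, and any weak limit of them is a coupling of $U_r$ and $U_{r+1}$ with difference in $\{0,1\}$. \qed

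\end{document}
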